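# Size-Free Distributed Online Optimization with Coupled Inequality Constraints for Randomly Placed Agents on Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers online convex optimization by $N$ agents that share a coupled inequality constraint and communicate over a time-varying directed network. Known per-agent guarantees deteriorate as the network grows. We prove that the dependence on $N$ disappears when an arbitrary population with bounded Lipschitz data is placed on the nodes uniformly at random. Costs and graphs are fixed in advance. Agents know $N$ and the connectivity window $B$, observe their own cost functions after acting, and send messages whose length is bounded in terms of the horizon $T$, independently of $N$. All bounds are per agent and in expectation, and violations do not cancel across rounds.

If agents may relay local problem data, our algorithm has $\mathcal O(\sqrt T(1+P))$ dynamic regret against comparators of per-agent path length $P$, and $\tilde{\mathcal O}(\sqrt B\,T^{3/4})$ violation. Under Slater's condition, with a known bound $P$ on the path length of the optimal sequence, both become $\tilde{\mathcal O}(\sqrt{BT(1+P)})$. Among bounds uniform in $N$, and up to logarithms, the latter rate is optimal, and so is the former violation given its regret guarantee. If only prices and demands are exchanged, the latter rate becomes $\tilde{\mathcal O}(B^{1/4}T^{3/4}\sqrt{1+P})$. Without random placement, regret and violation cannot both be sublinear uniformly in $N$.

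## I. Introduction

In distributed online convex optimization (DOCO), agents act repeatedly, learn their costs afterwards, and talk only to their neighbors. In applications such as electric vehicle charging, a shared capacity couples their decisions. The fleet may also be so large that most pairs of agents cannot exchange any information within the horizon.

Several algorithms handle such coupled constraints. Primal-dual methods for balanced networks appear in [2], [3], and a push-sum method for unbalanced networks in [4]. Wang, Zhu, Sou and Lu [1] improved on the latter with their algorithm DUST. Its dynamic regret is $\mathcal O(\sqrt T+V_T)$, where $V_T$ is a $\sqrt t$-weighted path length. Its long-term violation is $\mathcal O(T^{3/4})$, or $\mathcal O(\sqrt T)$ under Slater's condition. These rates hide a factor whose worst-case estimate is $N^{\Theta(NB)}$, and both Remark 1 and the experiments of [1] draw attention to the growth with $N$. Recent bounds for undirected networks [5] still involve $N$ and the spectral gap. For consensus problems, a network factor is unavoidable in the worst case [6].

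Worst-case examples choose where each agent sits. In the charging experiment of [1], by contrast, the cost coefficients are drawn from common distributions. We therefore ask what the network costs when position is unrelated to data. The population and the graphs remain adversarial, and only the matching between them is random. We answer with a hierarchical price polling algorithm, HIPP. The contributions are as follows.

1. HIPP attains the dynamic regret order of a single agent, with no network factor. Its violation, counted round by round, is also independent of $N$. This holds on every $B$-strongly connected digraph sequence, even when the diameter exceeds $T$ (Theorems 1–3).
2. When local data may be relayed, the resulting rates match lower bounds on a large unbalanced network, up to logarithms (Theorem 4). Random placement cannot simply be dropped (Theorem 5).
3. A second implementation exchanges only prices and resource demands. Its rates are slower but still independent of $N$.

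To our knowledge these are the first such bounds for DOCO with a globally coupled constraint. That statistically similar data weaken the role of topology is known in unconstrained decentralized learning [7], [8]. Learning prices from randomly ordered agents is standard in online allocation [9], where the order is random in time. Here time is adversarial, and larger samples are necessarily older. We also borrow incremental passes over agents [10], multilevel estimation of differences [11], the potential of Zinkevich [12], and squared violation penalties [13].

Section II states the model and Section III constructs HIPP. Sections IV and V give the upper and lower bounds, and Section VI concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, $\Pi_Z$ for projection onto $Z$, and $\partial f$ for a subgradient. In our results, $\mathcal O$ hides only the constants $G,R,F,\varsigma$ defined below, and $\tilde{\mathcal O}$ also hides powers of $\log T$.

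## II. Problem Formulation

Let $\mathcal G_t=(\mathcal V,\mathcal E_t)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, and let $T\ge2$.

**Assumption 1.** For every $k\ge0$, the graph $(\mathcal V,\bigcup_{t=kB+1}^{(k+1)B}\mathcal E_t)$ is strongly connected.

The *population* $\Theta$ consists of $N$ labeled *profiles*. Profile $\theta$ comprises a set $X_\theta$, a map $g_\theta:X_\theta\to\mathbb R^p$, and costs $f_{\theta,1},\dots,f_{\theta,T}$. The problem at time $t$ is

$$\min_{x_\theta\in X_\theta}\ \sum_{\theta}f_{\theta,t}(x_\theta)\quad\text{subject to}\quad\sum_\theta g_\theta(x_\theta)\le \mathbf 0_p. \tag{1}$$

**Assumption 2.** Problem (1) is feasible. Each $X_\theta$ is compact and convex with diameter at most $R$. Each $f_{\theta,t}$ is convex and has a subgradient of norm at most $G$ at every point of $X_\theta$. Each $g_\theta$ is componentwise convex, $G$-Lipschitz, and bounded in norm by $F$.

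**Assumption 3.** The population and the graphs are fixed first. Node $i$ then receives profile $\theta_i$, where $i\mapsto\theta_i$ is a uniformly random bijection.

By conditioning on the population, this covers all exchangeable profiles that are independent of the graphs. An example is profiles that are i.i.d. given an arbitrary common signal. Nothing is assumed about how costs evolve in time.

Nodes know $N,B,T,G,R,F$ and their own indices, but not the graphs or their degrees. Node $i$ initially knows $X_{\theta_i}$ and $g_{\theta_i}$. In round $t$ it chooses $x_{i,t}\in X_{\theta_i}$, observes $f_{\theta_i,t}$, and broadcasts one message to its out-neighbors.

A *comparator* $u=(u_{\theta,t})$ is a sequence of feasible points of (1), fixed before the placement. Its path length per agent is $P(u)=\frac1N\sum_\theta\sum_{t<T}\|u_{\theta,t+1}-u_{\theta,t}\|$. We write $x^*$ for a sequence of minimizers of (1), and $P^*=P(x^*)$. The per-agent dynamic regret and violation are

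$$\operatorname{Reg}(u)=\frac1N\sum_{t=1}^T\sum_{i=1}^N\big(f_{\theta_i,t}(x_{i,t})-f_{\theta_i,t}(u_{\theta_i,t})\big),$$

$$\operatorname{Vio}=\sum_{t=1}^T\Big\|\Big[\frac1N\sum_{i=1}^Ng_{\theta_i}(x_{i,t})\Big]_+\Big\|.$$

The regret in [1] is $N\operatorname{Reg}(x^*)$. The violation in [1] permits cancellation across rounds and is at most $N\operatorname{Vio}$.

## III. Algorithm Development

Within $\tau$ rounds a node hears from at least about $\min\{N,\tau/B\}$ nodes, and their profiles form a uniform sample. Suppose decisions move by $d$ over those rounds. The sample estimates the change in mean demand to within $d\sqrt{B/\tau}$, which costs $d\sqrt{B\tau}$ over the next $\tau$ rounds. We design a learner whose regret bound gains a surplus proportional to $d^2$ whenever this happens, at every time scale. The surplus pays for the sampling error.

### A. Lifting and blocks

Fix $x_\theta^0\in X_\theta$ and put

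$$Z_\theta=\operatorname{conv}\{(x-x^0_\theta,\ g_\theta(x)/G):x\in X_\theta\},\qquad D=\sqrt{R^2+F^2/G^2}.$$

Then $Z_\theta$ is compact and lies in the ball of radius $D$ about the origin. A point $w=(x-x_\theta^0,y)\in Z_\theta$ represents the decision $x\in X_\theta$. Write $Aw=y$ and $f_{\theta,t}(w)=f_{\theta,t}(x)$. By Jensen's inequality,

$$g_\theta(x)\le G\,Aw. \tag{2}$$

For a sequence $v=(v_a,\dots,v_s)$ and a point $z$, define

$$\Omega(v;z)=\tfrac12\|v_s\|^2-\langle z,v_a\rangle+\tfrac12\|z\|^2+D\sum_{t=a}^{s-1}\|v_{t+1}-v_t\|.$$

Let $K=\lceil\log_2T\rceil+1$ and $\epsilon=1/(8K)\le1/16$. HIPP has a tuning parameter $\beta>0$ and a constant $\Gamma\ge3\epsilon^{-2}$, specified in Section III-C.

We arrange time in a tree of intervals, called *blocks*. The root $\{1,\dots,T\}$ has weight $\beta$. A block of length at most $\Gamma/3$ is a leaf. Any other block $I$, of weight $\beta_I$, has three consecutive children $I^-,I^\circ,I^+$, with $|I^-|=\lfloor|I|/2\rfloor$ and $|I^\circ|=\lceil\epsilon^2|I|\rceil$. The short middle child leaves time for communication. Set

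$$\gamma_I=(1-2\epsilon)\beta_I,\quad \beta_{I^\pm}=(1-2\epsilon)\gamma_I,\quad\beta_{I^\circ}=\epsilon\beta_I,\quad n_I=\Big\lceil\frac{9|I|}{\epsilon^2\Gamma}\Big\rceil .$$

Every child is at most half as long as its parent. Since $|I|>\Gamma/3$, it follows that

$$n_I\le\frac{10|I|}{\epsilon^2\Gamma},\qquad \sum_Jn_J\le\frac{20|I|}{\epsilon^2\Gamma}, \tag{3}$$

where $J$ runs over the internal blocks of any path descending from $I$.

### B. The planner

The planner takes a list $\vartheta_1,\vartheta_2,\dots$ of distinct profiles. Each internal block $I$ is either a *poll*, which uses $n_I$ list entries, or a *census*, which uses the whole population. Let $o_I$ be the sum of $n_J$ over the polls $J$ that are proper ancestors of $I$.

Every block has a state $(z_I,b_I)$. Here $z_I$ assigns an anchor point to each profile, and $b_I\in\mathbb R^p$ estimates the mean of $Az_I$. The root has state $(0,0)$. The children $I^-$ and $I^\circ$ inherit the state of $I$.

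The state of $I^+$ is obtained by pricing the rounds of $I^-$ in hindsight. Write $n=n_I$, $s=\max I^-$, $\mathbf b=(b_I)_{t\in I^-}$ and $Q^0=0$. For $k=1,\dots,n$, set

$$\lambda^k=\frac{[Q^{k-1}+\mathbf b]_+}{\Gamma(k+\epsilon n)}, \tag{4}$$

$$v^k(\theta)=\operatorname*{arg\,min}_{v\in Z_\theta^{I^-}}\ \sum_{t\in I^-}\big(f_{\theta,t}(v_t)+\gamma_I\langle\lambda^k_t,Av_t\rangle\big)+\gamma_I\Omega(v;z_I(\theta)), \tag{5}$$

$$Q^k=Q^{k-1}+\mathbf b+\hat h^k. \tag{6}$$

In (5) we take the minimizer of least norm. In (6), let $h_t^k(\theta)=A(v_t^k(\theta)-z_I(\theta))$. Then $\hat h^k$ is $h^k(\vartheta_{o_I+k})$ in a poll, and the population average of $h^k$ in a census. The new state is

$$z_{I^+}(\theta)=\frac1n\sum_{k=1}^nv^k_s(\theta),\qquad b_{I^+}=\frac{Q^n_s}{n}.$$

In a leaf $L$, profile $\theta$ starts from $\hat w_{\min L}=z_L(\theta)$ and follows

$$w_t=\operatorname*{arg\,min}_{w\in Z_\theta}\Big\{\|w-\hat w_t\|^2+\frac1\Gamma\|w-z_L(\theta)\|^2\Big\},\qquad\hat w_{t+1}=\Pi_{Z_\theta}\Big(w_t-\frac2{\beta_L}\partial f_{\theta,t}(w_t)\Big). \tag{7}$$

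Call $I$ *active* at time $t$ if $t\in I^+$. A node can compute its $w_t$ from its own past costs and the vectors $Q^k$ of the active blocks. A profile used in block $I$ is needed only through round $\max I^-$.

### C. Distributed implementation

Each node picks one of two colors with a fair coin. In polls it uses only nodes of the opposite color.

**Record protocol.** Take $\Gamma=100B\epsilon^{-4}=\mathcal O(B\log^4T)$. An internal block $I$ is a census if $\epsilon^2|I|\ge NB$, and a poll otherwise.

A *record* contains a node's index, color, and profile data up to some round. Each node keeps the newest record it has seen of every node, retains the $T$ newest of these, and broadcasts them. Ties are broken by index. At time $t$ it sorts its opposite-color records from newest to oldest. It hands them out to the polls containing $t$, smallest block first, giving $n_I$ records to $I$. It then runs (4)–(6) locally for the active blocks.

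**Price protocol.** Take $\Gamma=15\sqrt{BT}\,\epsilon^{-7/2}=\tilde{\mathcal O}(\sqrt{BT})$, $\bar o=\lfloor20T/(\epsilon^2\Gamma)\rfloor$ and $\ell=8K\bar o$. If the root is a leaf, no communication is needed. Otherwise, iteration $k$ of block $I$ occupies the $k$th slot of $\ell B$ rounds within $I^\circ$.

If $N\le\ell$, every internal block is a census. In each slot, all nodes flood their own $h^k$.

If $N>\ell$, every internal block is a poll, and each node also draws a uniform label from $\{1,\dots,\bar o\}$. A *token* contains the vectors $Q^k$ of one partial run of the planner, including those of the relevant ancestors. Each node holds one token per color and block, inherited as states are. In slot $k$, each node labeled $o_I+k$ extends its token of its own color by solving (5) for its own profile. The extensions are flooded, and for each color every node adopts the one with the smallest originator index. If none arrives, the token becomes void, and extensions of void tokens are void. The token adopted in the last slot serves $I^+$.

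**Algorithm 1 (HIPP at node $i$).** Draw the color and, if needed, the label. For $t=1,\dots,T$:

1. Obtain the vectors $Q^k$ of the active blocks through the chosen protocol.
2. Compute $z_L(\theta_i)$ for the leaf $L\ni t$, and run (7) from $\min L$ to $t$.
3. Play the decision represented by $w_t$. If any required data are missing, play $x^0_{\theta_i}$.
4. Observe $f_{\theta_i,t}$ and communicate.

A node's sample may change from round to round. This is harmless, because the analysis uses only the distribution of the decisions in each single round.

## IV. Dynamic Regret and Constraint Violation Bounds

Everything in this section holds for both protocols, each with its own $\Gamma$. We begin with three lemmas.

**Lemma 1.** Under Assumption 1, all ancestors of a census are censuses, and $o_L\le N/5$ for every leaf $L$. Moreover, the graphs and the nodes' coins determine

1. a partition of $\mathcal V$ into two classes, each of size at least $N/4$ if any poll exists, and
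2. for each $(i,t)$, a list of $o_L$ distinct nodes outside the class of $i$, where $L\ni t$,

with the following property. If $\tilde x_{i,t}$ is the planner's decision for $\theta_i$ on the profiles of that list, then $\Pr(x_{i,t}\ne\tilde x_{i,t})\le1/T$.

*Proof:* See Appendix A.

Lemma 1 lets us study a single *reference experiment*. Order $\Theta$ uniformly at random as $\vartheta_0,\vartheta_1,\dots$, run the planner on $\vartheta_1,\vartheta_2,\dots$, and evaluate all profile-dependent quantities at $\vartheta_0$. For an internal block let $S_I=\frac1{n_I}\sum_k\mathbb E\,\Omega(v^k;z_I)$. Define the surplus

$$\Phi=\sum_{I\text{ internal}}\epsilon\gamma_IS_I+\sum_{L\text{ leaf}}\frac{\beta_L}{4\Gamma}\sum_{t\in L}\mathbb E\big(\|w_t-z_L\|^2+\|[b_L]_+\|^2\big).$$

Let $\widetilde{\operatorname{Reg}}$ and $\widetilde{\operatorname{Vio}}$ be the metrics of the decisions $\tilde x_{i,t}$.

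**Lemma 2.** Under Assumptions 1–3, every comparator $u$ satisfies

$$\mathbb E\,\widetilde{\operatorname{Reg}}(u)+\Phi\le\beta\big(D^2/2+\sqrt2DP(u)\big)+3G^2T/\beta.$$

*Proof:* See Appendix B.

**Lemma 3.** Under Assumptions 1–3, $\mathbb E\,\widetilde{\operatorname{Vio}}\le5G\sqrt{\Gamma T\Phi/\beta}$.

*Proof:* See Appendix C.

Eliminating $\Phi$ gives the main result. Write $\Delta(P)=D^2+2DP$.

**Theorem 1.** Under Assumptions 1–3, for every $N$, every $\beta>0$ and every comparator with $P(u)\le P$,

$$\mathbb E\operatorname{Reg}(u)+\frac{\beta\,[\mathbb E\operatorname{Vio}-GR]_+^2}{25G^2\Gamma T}\le\beta\Delta(P)+\frac{4G^2T}\beta. \tag{8}$$

Consequently, for every $\kappa\ge0$,

$$\mathbb E[\operatorname{Reg}(u)+\kappa\operatorname{Vio}]\le\beta\Delta(P)+(4+7\kappa^2\Gamma)\frac{G^2T}\beta+\kappa GR. \tag{9}$$

*Proof:* See Appendix D.

With $\beta=2G\sqrt{T/\Delta(P)}$, the expected regret is at most $4G\sqrt{T\Delta(P)}$. This is the optimal order for a single agent [14]. With $\beta=G\sqrt{\Gamma T/\Delta(P)}$ and fixed $\kappa$, the record protocol makes (9) of order $\tilde{\mathcal O}(\sqrt{BT(1+P)})$ without any constraint qualification. Since regret can be negative, we next bound the violation separately.

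**Theorem 2.** Under Assumptions 1–3, let $\beta=G\sqrt T/D$. Then for every comparator $u$,

$$\mathbb E\operatorname{Reg}(u)\le G\sqrt T\,\big(5D+2P(u)\big),\qquad\mathbb E\operatorname{Vio}\le13\,GD\sqrt\Gamma\,T^{3/4}.$$

*Proof:* See Appendix D.

Restarting on the intervals $[2^k,2^{k+1})$ removes the need to know $T$. For the record protocol, summing the bounds gives regret $\mathcal O(\sqrt T+V_T/N)$ and violation $\tilde{\mathcal O}(\sqrt B\,T^{3/4})$, where $V_T=\sum_t\sqrt t\sum_\theta\|x^*_{\theta,t+1}-x^*_{\theta,t}\|$. These are the exponents of DUST, now without a factor growing in $N$ and for the stricter violation measure.

**Assumption 4 (Slater).** There are $\varsigma>0$ and $\hat x_\theta\in X_\theta$ with $\frac1N\sum_\theta g_\theta(\hat x_\theta)\le-\varsigma\mathbf 1_p$.

**Theorem 3.** Under Assumptions 1–4, let $\Lambda=GR/\varsigma$. For every $\beta>0$,

$$\mathbb E\operatorname{Vio}\le2GR+5G\sqrt{\Gamma T\Delta(P^*)}+\big(10\sqrt\Gamma+38\Lambda\Gamma\big)\frac{G^2T}\beta. \tag{10}$$

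If a bound $P\ge P^*$ is known and $\beta=G\sqrt{\Gamma T/\Delta(P)}$, then

$$\mathbb E\operatorname{Reg}(x^*)\le2G\sqrt{\Gamma T\Delta(P)},\qquad\mathbb E\operatorname{Vio}\le(6+38\Lambda)\,G\sqrt{\Gamma T\Delta(P)}.$$

Both are $\tilde{\mathcal O}(\sqrt{BT(1+P)})$ for the record protocol and $\tilde{\mathcal O}(B^{1/4}T^{3/4}\sqrt{1+P})$ for the price protocol.

*Proof:* See Appendix D.

**Remark 1.** The gain over [1] is uniformity in $N$ and the absence of cancellation, and it has a cost. DUST allows any placement, needs only subgradients of the costs, does not know $N$ or $B$, and sends $2p+1$ numbers per message. Under Slater's condition its long-term violation bound is also free of $P^*$. HIPP sends long messages, and the record protocol discloses local data. Its numerical constants are large, so we claim rates and not practical performance.

## V. Worst-Case Examples

The following bounds apply to all randomized algorithms, even with unlimited messages and known graphs. All examples have $X_\theta=[-1,1]$ and $G,F,R\le2$.

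**Theorem 4.** Let $M$ be an integer with $1\le M\le T/B$, and let $N\ge400T^2$. There are a graph sequence satisfying Assumption 1 and two exchangeable distributions of profiles, both satisfying Assumption 2 and $P^*\le2(M-1)$, such that the following hold.

(a) The first satisfies Assumption 4 with $\varsigma=1$, and every algorithm has $\mathbb E[\operatorname{Reg}(x^*)+2\operatorname{Vio}]\ge\sqrt{BTM}/200$.

(b) On the second, every algorithm with $\mathbb E\operatorname{Reg}(x^*)\le T/3$ has $\mathbb E\operatorname{Vio}\ge\sqrt{BTM}/50$.

*Proof:* See Appendix E.

By (a), the rate $\sqrt{BT(1+P)}$ of the record protocol is optimal up to logarithms among bounds uniform in $N$, for $P\le T/B$.

Part (b) does the same for Theorem 2. Suppose an algorithm guarantees regret $C\sqrt T(1+P^*)$, where $C\ge1$, $T\ge36C^2$ and $B\le\sqrt T$. Taking $M=\lfloor\sqrt T/(6C)\rfloor$ forces violation $\Omega(\sqrt{B/C}\,T^{3/4})$.

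**Remark 2.** In the network of Theorem 4, almost all nodes listen to the same few, like the "royal family" of [15], so their sampling errors do not cancel. This imbalance matters. In example (b), each node has a sign that changes at most once per phase, there are $M$ phases, and the decisions must sum to zero. Place it instead on a fixed undirected path with $100\mid N$. Groups of 100 nodes can play 0 for the first 100 rounds of each phase while exchanging signs. The 50 nodes with the largest signs then play $1$ and the others play $-1$. There is no violation, and the expected regret is at most $100M+0.15T$, which is below $T/3$ when $M\le T/1000$.

**Theorem 5.** Drop Assumption 3, and let $N\ge24T$ be even. On the directed cycle, for every algorithm there is a placement of time-invariant profiles satisfying Assumptions 2 and 4, with $\varsigma=1$, such that $\mathbb E[\operatorname{Reg}(x^*)+2\operatorname{Vio}]\ge T/12$.

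*Proof:* See Appendix E.

## VI. Conclusion

For randomly placed agents, per-agent regret and violation need not grow with the size of the network, however unbalanced it is. When local data may be relayed, the optimal size-free rates are determined up to logarithms. It remains open whether those rates can be reached with prices alone, or with messages as short as those of DUST.

## Appendix

We first collect two elementary tools.

**Lemma 4.** Suppose all points have norm at most $D$.

(a) Deleting terms of $v$ does not increase $\Omega(v;z)$. Hence $\Omega(v;z)\ge\frac12\|v_t-z\|^2$ for every $t$.

(b) If $v_s$ is the last term, then $\Omega(v;z)-\frac12\|v_s\|^2$ is convex in $v$.

(c) For the concatenation $(v,v')$, we have $\Omega(v;z)-\frac12\|v_s-z'\|^2+\Omega(v';z')\le\Omega((v,v');z)$.

*Proof:* For (a), use the triangle inequality for interior terms. For the end terms, use that $\langle z,\cdot\rangle$ and $\frac12\|\cdot\|^2$ are $D$-Lipschitz on the ball. Part (b) is immediate. After expansion, (c) reads $\langle z',v_s-v'_{\rm first}\rangle\le D\|v_s-v'_{\rm first}\|$. ∎

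Next, $|I^\circ|\le2\epsilon^2|I|$. Replacing a block by its children therefore multiplies its contribution to $\sum|I|/\beta_I$ by at most $(1-2\epsilon)^{-2}+2\epsilon\le1+7\epsilon$. There are at most $K$ levels of internal blocks, and $(1+7\epsilon)^K<3$. Hence

$$\sum_{L\text{ leaf}}\frac{|L|}{\beta_L}\le\frac{3T}\beta,\qquad\sum_{I\text{ internal}}\frac{\epsilon|I|}{\gamma_I}\le\frac T\beta. \tag{11}$$

### A. Proof of Lemma 1

We use a standard fact, as in [16]. *In any $mB$ consecutive rounds, with $m$ an integer, at least $\min\{N,m\}$ nodes can reach a given node, counting itself.* Indeed, these rounds contain $m-1$ complete windows. Going backward through a window adds a node to the set that can reach the target, unless that set is already $\mathcal V$.

The classes will be the color classes. If polls exist and some color has fewer than $N/4$ nodes, we declare failure and use a fixed balanced partition with arbitrary lists. By Hoeffding's inequality this has probability at most $2e^{-N/8}$. List positions that the protocol leaves unfilled are given to unused nodes of the other class. This is possible once $o_L\le N/5$ is established.

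*Record protocol.* For an internal block let $m_I=\epsilon^2|I|/B$, so that $33\epsilon^{-2}<m_I\le T$. A block is a census exactly when $m_I\ge N$, and this property passes to ancestors. By (3), the polls on a path descending from a poll $I$ use at most $m_I/5<N/5$ entries.

Let $I$ be active at $t$, and call a record *fresh* if it covers round $\max I^-$. A node loses its fresh record of some source only if it retains $T$ fresh records, and then so does every node that subsequently hears from it. Since $|I^\circ|\ge m_IB$, node $i$ holds at least $\min\{N,\lfloor m_I\rfloor\}$ fresh records. Every active census can therefore be computed.

For an active poll, the first $m'=\lfloor m_I\rfloor-1\ge0.8m_I$ records of other nodes are fresh. Their order does not depend on the colors. It suffices that $m'/4\ge m_I/5$ of them have the opposite color. This fails with probability at most $e^{-m'/8}\le e^{-200K^2}$. Since $N>m_I$, the total failure probability is at most $(K+2)e^{-200K^2}\le1/T$.

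*Price protocol.* By (3), $n_I\ell B\le200BT|I|/(\epsilon^5\Gamma^2)\le\epsilon^2|I|$, so the slots fit into $I^\circ$. If $N\le\ell$, every flood reaches every node, and we are done.

Otherwise $o_L\le\bar o<N/16$. Trace the opposite-color token used by node $i$ at time $t$ backward through its at most $T$ slots. In each slot, at least $\ell$ nodes can reach the current holder. Examine them in index order, asking only whether a node has the required color and label. Stop at the first yes. That node is the originator, and the trace continues from it.

The required labels are distinct, so the originators are distinct. At any stage, at most $\bar o$ nodes are excluded because they are $i$ or an originator already found. Every other node has answered only no, and only about other labels. It therefore answers yes with conditional probability at least $1/(2\bar o)$. A slot thus fails with probability at most $e^{-(\ell-\bar o)/(2\bar o)}\le e^{-3K}$.

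If no slot fails, the token is the planner's run on the originators, each placed at the position given by its label. Since $N>8K\bar o$ and $\bar o>3\epsilon^{-2}$, the total failure probability is at most $Te^{-3K}+2e^{-N/8}\le1/T$. ∎

### B. Proof of Lemma 2

Work in the reference experiment. Let $\mathcal F_k=\sigma(\vartheta_1,\dots,\vartheta_k)$, and let $\mu_kh$ be the average of $h$ over the $N-k$ profiles other than $\vartheta_1,\dots,\vartheta_k$. Suppose $h$ is an $\mathcal F_k$-measurable function on $\Theta$. Given $\mathcal F_k$, both $h(\vartheta_0)$ and $h(\vartheta_{k+1})$ have the same law, with mean $\mu_kh$. If $U$ is a conditionally uniform subset, of fixed size, of those $N-k$ profiles, then the variance formula for sampling without replacement gives

$$\mathbb E\|\operatorname{avg}_Uh-\mu_kh\|^2\le\mathbb E\|h(\vartheta_0)\|^2/|U|. \tag{12}$$

This applies in particular to $\mu_lh-\mu_kh$ for $l\ge k$, with $|U|=N-l$.

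For a sequence $u=(u_t)_{t\in I}$ with $u_t(\theta)\in Z_\theta$, write $f(u)=\sum_{t\in I}f_t(u_t)$ and

$$U_I(u)=\mathbb E\Big[f(u)+\beta_I\Omega(u;z_I)+\frac{\beta_I}{2\Gamma}\sum_{t\in I}\big\|[b_I+\mu_{o_I}A(u_t-z_I)]_+\big\|^2\Big].$$

Let $\Phi_I$ be the part of $\Phi$ contributed by $I$ and its descendants. We prove by induction that, for every $\mathcal F_{o_I}$-measurable $u$,

$$\sum_{t\in I}\mathbb Ef_t(w_t)+\Phi_I\le U_I(u)+G^2\sum_{\text{leaves }L\subseteq I}\frac{|L|}{\beta_L}. \tag{13}$$

Write $(z,b)=(z_I,b_I)$, which is $\mathcal F_{o_I}$-measurable.

*Leaves.* Strong convexity in (7) gives

$$\|u_t-w_t\|^2+\tfrac1\Gamma\|w_t-z\|^2\le\|u_t-\hat w_t\|^2+\tfrac1\Gamma\|u_t-z\|^2.$$

The projected subgradient step gives

$$f_t(w_t)-f_t(u_t)\le\tfrac{\beta_I}4\big(\|u_t-w_t\|^2-\|u_t-\hat w_{t+1}\|^2\big)+G^2/\beta_I.$$

Repeated use of Lemma 4(c) shows that $\sum_t(\|u_t-\hat w_t\|^2-\|u_t-\hat w_{t+1}\|^2)\le2\Omega(u;z)$. With Lemma 4(a) and $|I|\le\Gamma/3$, these inequalities yield

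$$f(w)+\frac{\beta_I}{4\Gamma}\sum_t\|w_t-z\|^2\le f(u)+\frac23\beta_I\Omega(u;z)+\frac{G^2|I|}{\beta_I}.$$

Lemma 4(a) also gives

$$\mathbb E\|[b]_+\|^2\le2\,\mathbb E\|[b+\mu_{o_I}A(u_t-z)]_+\|^2+4\,\mathbb E\,\Omega(u;z).$$

Multiply this by $\beta_I/(4\Gamma)$, sum over $t\in I$, and add the expectation of the previous inequality. The result is (13).

*Internal blocks.* Drop the index $I$ from $n,\gamma,S,o$. Let $o'$ be the common offset of the children. In a poll, $o'=o+n$ and $N-o'\ge n$. In a census, $o'=o=0$ and the state is deterministic. Put

$$\bar v=\frac1n\sum_kv^k,\quad q=\frac{Q^n}n,\quad z'=z_{I^+}=\bar v_s,\quad c_t=b+\mu_{o'}A(u_t-z),\quad\rho=\frac{|I|}{\epsilon\Gamma n}\le\frac\epsilon9.$$

Let $u^-,u^\circ,u^+$ be the restrictions of $u$ to the children. Since $\bar v$ is $\mathcal F_{o'}$-measurable, the induction hypothesis reduces (13) to

$$U_{I^-}(\bar v)+U_{I^\circ}(u^\circ)+U_{I^+}(u^+)+\epsilon\gamma S\le U_I(u). \tag{14}$$

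*Step 1: sampling error.* For $t\in I^-$, define

$$e_t=q_t-b-\mu_{o'}A(\bar v_t-z).$$

It vanishes in a census. In a poll,

$$e_t=\frac1n\sum_k\big(\hat h_t^k-\mu_{o+k-1}h^k_t\big)+\frac1n\sum_k\big(\mu_{o+k-1}-\mu_{o'}\big)h_t^k.$$

The function $h^k$ is $\mathcal F_{o+k-1}$-measurable, and $\frac1n\sum_k\mathbb E\|h_t^k\|^2\le2S$ by Lemma 4(a). The first average consists of martingale differences, so its second moment is at most $2S/n$. By convexity and (12), the second obeys the same bound. Hence

$$\mathbb E\|e_t\|^2\le8S/n. \tag{15}$$

*Step 2: prices.* Define

$$\phi_k(Q)=\max_{\lambda\ge0}\Big\{\langle\lambda,Q\rangle-\frac{\Gamma(k+\epsilon n)}2\|\lambda\|^2\Big\}=\frac{\|[Q]_+\|^2}{2\Gamma(k+\epsilon n)}.$$

Its gradient is $1/(\epsilon\Gamma n)$-Lipschitz. At $Q^{k-1}+\mathbf b$, both the gradient and the maximizer equal $\lambda^k$. Therefore

$$\phi_k(Q^k)\le\phi_{k-1}(Q^{k-1})+\langle\lambda^k,\mathbf b+\hat h^k\rangle-\frac\Gamma2\|\lambda^k\|^2+\frac{\|\hat h^k\|^2}{2\epsilon\Gamma n}.$$

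In both polls and censuses, $\mathbb E\langle\lambda^k,\hat h^k\rangle=\mathbb E\langle\lambda^k,h^k\rangle$ and $\mathbb E\|\hat h^k\|^2\le\mathbb E\|h^k\|^2$. Summing over $k$ and dividing by $n$ gives

$$\frac{\mathbb E\|[q]_+\|^2}{2\Gamma(1+\epsilon)}\le\frac1n\sum_k\mathbb E\Big[\langle\lambda^k,\mathbf b+h^k\rangle-\frac\Gamma2\|\lambda^k\|^2\Big]+\rho S. \tag{16}$$

*Step 3: responses.* By Lemma 4(b), the objective in (5) at $u^-$ exceeds its minimum by at least $\frac\gamma2\|u_s-v_s^k\|^2$. Add $\gamma\sum_t\langle\lambda_t^k,b-Az\rangle-\frac{\gamma\Gamma}2\|\lambda^k\|^2$ to both sides of that inequality. On the side of $u^-$, conditioning on $\mathcal F_{o'}$ gives

$$\mathbb E\Big[\langle\lambda^k_t,b+A(u_t-z)\rangle-\frac\Gamma2\|\lambda_t^k\|^2\Big]=\mathbb E\Big[\langle\lambda_t^k,c_t\rangle-\frac\Gamma2\|\lambda^k_t\|^2\Big]\le\frac{\mathbb E\|[c_t]_+\|^2}{2\Gamma}.$$

Write $C_J=\frac\gamma{2\Gamma}\sum_{t\in J}\mathbb E\|[c_t]_+\|^2$. Averaging over $k$, and using convexity and (16), we obtain

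$$\mathbb E\Big[f(\bar v)+\frac{\gamma\|[q]_+\|^2}{2\Gamma(1+\epsilon)}\Big]+\gamma(1-\rho)S\le\mathbb E\Big[f(u^-)+\gamma\Omega(u^-;z)-\frac\gamma2\|u_s-z'\|^2\Big]+C_{I^-}. \tag{17}$$

*Step 4: the children.* We use $(1-2\epsilon)(1+\epsilon)^2\le1$ and

$$\|[x+y]_+\|^2\le(1+\epsilon)\|[x]_+\|^2+\tfrac2\epsilon\|y\|^2. \tag{18}$$

The vector penalized in $U_{I^-}(\bar v)$ is $q_t-e_t$. The one in $U_{I^+}(u^+)$ is $q_s+\mu_{o'}A(u_t-z')=c_t+e_s$. By (15), (18) and Lemma 4,

$$\begin{aligned}
U_{I^-}(\bar v)&\le\mathbb E\Big[f(\bar v)+\frac{\gamma\|[q]_+\|^2}{2\Gamma(1+\epsilon)}\Big]+(1-2\epsilon)\gamma S+\frac{8\gamma|I^-|S}{\epsilon\Gamma n},\\
U_{I^\circ}(u^\circ)&\le\mathbb E\big[f(u^\circ)+\epsilon\beta_I\Omega(u;z)\big]+C_{I^\circ},\\
U_{I^+}(u^+)&\le\mathbb E\big[f(u^+)+\gamma\Omega(u^+;z')\big]+C_{I^+}+\frac{8\gamma|I^+|S}{\epsilon\Gamma n}.
\end{aligned}$$

Add these, insert (17), and apply Lemma 4(c) and then 4(a). The resulting coefficient of $S$ is at most $\gamma(9\rho-2\epsilon)\le-\epsilon\gamma$. So the left side of (14) is at most

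$$\mathbb E\big[f(u)+(\gamma+\epsilon\beta_I)\Omega(u;z)\big]+C_I.$$

By (12), $\mathbb E\|(\mu_{o'}-\mu_o)A(u_t-z)\|^2\le2\,\mathbb E\,\Omega(u;z)/n$. In a census the left side is zero. Hence (18) gives

$$C_I\le\frac{(1+\epsilon)\gamma}{2\Gamma}\sum_{t\in I}\mathbb E\|[b+\mu_oA(u_t-z)]_+\|^2+2\rho\gamma\,\mathbb E\,\Omega(u;z).$$

Since $(1+\epsilon)\gamma\le\beta_I$ and $\gamma+\epsilon\beta_I+2\rho\gamma\le\beta_I$, inequality (14) follows.

*The root.* Lift a comparator to $u_t(\theta)=(u_{\theta,t}-x^0_\theta,\ g_\theta(u_{\theta,t})/G)$. Feasibility gives $\mu_0Au_t\le0$, so the penalty in $U_I$ vanishes. Also $\mathbb E\,\Omega(u;0)\le D^2/2+\sqrt2DP(u)$.

The lists of Lemma 1 are independent of the placement. Thus $(\theta_i,\tilde x_{i,t})$ has the same law as $\vartheta_0$ together with its decision at time $t$. Now (13) and (11) prove the lemma. ∎

### C. Proof of Lemma 3

Condition on the nodes' coins, which fixes the classes and lists. Fix $t$ in a leaf $L$, and mark the planner quantities of node $i$ with a superscript $i$. Telescoping from the root state $(0,0)$ gives

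$$Aw_t^i=b_L^i+A\big(w_t^i-z_L^i(\theta_i)\big)+\sum_{I\text{ active}}\delta_I^i, \tag{19}$$

where

$$\delta^i_I=H^i(\theta_i)-(b^i_{I^+}-b_I^i),\qquad H^i=A(z^i_{I^+}-z^i_I).$$

In a census, all nodes have the same function $H^i$, and $b_{I^+}^i-b_I^i$ is its population mean. Hence $\sum_i\delta_I^i=0$.

Now consider a poll $I$ and a class $C$. We have $\mathbb E\|H^i(\theta_i)\|^2\le2S_I$ and $n_I\le N/5\le0.8|C|$. Let $\mu_C$ denote the average over the profiles placed on $C$. For $i\in C$, the definition of $e_s$ gives

$$\delta_I^i=\big(H^i(\theta_i)-\mu_CH^i\big)+\big(\mu_CH^i-\mu^i_{o'}H^i\big)-e^i_s.$$

Call the first term $Y_i$. Given the profiles of the nodes outside $C$, all functions $H^i$ with $i\in C$ are fixed, and the profiles on $C$ are uniformly permuted. Under this conditioning, for $i\ne j$,

$$\mathbb E\langle Y_i,Y_j\rangle=-\frac{\mu_C\langle H^i-\mu_CH^i,\,H^j-\mu_CH^j\rangle}{|C|-1}\le\frac{\mathbb E\|Y_i\|^2+\mathbb E\|Y_j\|^2}{2(|C|-1)}.$$

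So the average of $Y_i$ over $C$ has unconditional second moment at most $4S_I/|C|$.

Given the first $o'$ profiles on the list of $i$, the profiles on $C$ form a uniform subset of the rest. By (12), the second term has second moment at most $2S_I/|C|$. The third is bounded by (15). Averaging over both classes,

$$\mathbb E\Big\|\frac1N\sum_i\delta_I^i\Big\|\le\big(\sqrt{3.2}+\sqrt{1.6}+\sqrt8\big)\sqrt{\frac{S_I}{n_I}}\le6\sqrt{\frac{S_I}{n_I}}.$$

Block $I$ is active for at most $|I|/2$ rounds, so its total contribution is at most $\epsilon\sqrt{\Gamma|I|S_I}$. By (2) and (19),

$$\frac{\mathbb E\,\widetilde{\operatorname{Vio}}}G\le\sum_{I\text{ internal}}\epsilon\sqrt{\Gamma|I|S_I}+\sum_L\sum_{t\in L}\sqrt{2\,\mathbb E\big(\|w_t-z_L\|^2+\|[b_L]_+\|^2\big)}.$$

By Cauchy–Schwarz and (11), the square of the right side is at most

$$\Phi\,\Gamma\Big(\sum_I\frac{\epsilon|I|}{\gamma_I}+8\sum_L\frac{|L|}{\beta_L}\Big)\le\frac{25\,\Phi\,\Gamma T}\beta.\qquad∎$$

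### D. Proofs of Theorems 1–3

*Theorem 1.* By Lemma 1 and Lipschitz continuity, replacing $\tilde x$ by $x$ changes each expected metric by at most $GR$. Lemma 3 therefore gives $\Phi\ge\beta[\mathbb E\operatorname{Vio}-GR]_+^2/(25G^2\Gamma T)$. Insert this in Lemma 2 and use $GR\le\beta D^2/2+G^2/(2\beta)$ to obtain (8).

Put $y=[\mathbb E\operatorname{Vio}-GR]_+$ and $a=25G^2\Gamma T/\beta$. Then $\kappa y\le y^2/a+\kappa^2a/4$ gives (9).

*Theorem 2.* The regret bound follows from (8). For the violation, apply (8) to a constant comparator, whose regret is at least $-GRT$. This gives

$$y^2\le25G^2\Gamma T\big(5D^2+D^2\sqrt T\big)\le150\,G^2D^2\Gamma T^{3/2}.$$

Adding $GR$ to $y$ gives the stated bound.

*Theorem 3.* Let $\bar f_t$ and $\bar g$ be the population averages of the costs and constraint maps. Slater's condition provides a multiplier $\lambda_t\ge0$ such that

$$\bar f_t(x_t^*)\le\bar f_t(x)+\langle\lambda_t,\bar g(x)\rangle\qquad\text{for all }x\in\textstyle\prod_\theta X_\theta.$$

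Taking $x=\hat x$ shows that $\|\lambda_t\|\le\|\lambda_t\|_1\le\Lambda$. Hence $\operatorname{Reg}(x^*)\ge-\Lambda\operatorname{Vio}$, and (8) implies

$$y^2\le a\big(\beta\Delta(P^*)+4G^2T/\beta+\Lambda GR+\Lambda y\big).$$

It follows that

$$y\le a\Lambda+\sqrt{a\beta\Delta(P^*)}+\sqrt{4aG^2T/\beta}+\tfrac12(a\Lambda+GR),$$

which gives (10). The tuned bounds follow by substitution, since $\Gamma\ge144$. ∎

### E. Proofs of Theorems 4 and 5

In each round, node $i$ has a sign $\sigma_i\in\{\pm1\}$. We use two examples:

- (a) $f(x)=-(2+\sigma_i)x/3$ and $g(x)=x$;
- (b) $f(x)=-\sigma_ix$ and $g(x)=(x,-x)$.

Bars denote averages over nodes. There is a feasible point with $\bar x=0$ and $\overline{\sigma x}=1-|\bar\sigma|$: the minority plays its sign, and the majority balances it. So the regret $r_t$ and violation $\nu_t$ of one round satisfy

$$\text{(a)}\quad3r_t+4\nu_t\ge2|\bar x|+1-\overline{\sigma x}-|\bar\sigma|,\qquad\text{(b)}\quad r_t\ge1-\overline{\sigma x}-|\bar\sigma|,\quad\nu_t=|\bar x|. \tag{20}$$

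*Theorem 4.* Form a chain $1\to2\to\dots\to T$. Every other node is a *follower*, with an edge from node $T$ and an edge to node 1. Edges are present only in rounds divisible by $B$.

Split time into $M$ phases of length at most $\lceil T/M\rceil$, and put $\delta=\frac1{20}\sqrt{BM/T}$. Independently in each phase, draw a fair sign $\omega$, and then i.i.d. signs $\sigma_i$ of mean $\omega\delta$. Minimizers can be chosen constant in each phase, so $P^*\le2(M-1)$. The bound on $N$ gives

$$2T/N\le0.1\delta,\qquad\mathbb E|\bar\sigma|\le\sqrt{\delta^2+1/N}\le1.25\delta.$$

Fix a round, and condition on the earlier phases and on the algorithm's randomness. Of the current signs, a follower can know only its own and the vector $\xi$ of the last $k=\lceil T/(MB)\rceil\le2T/(MB)$ chain signs. Its decision has the form $\alpha_i(\xi)+\eta_i(\xi)\sigma_i$, with $|\alpha_i|+|\eta_i|\le1$. Let $\alpha$ and $\eta$ be the sums of these coefficients over the followers, divided by $N$. By Jensen's inequality,

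$$\mathbb E\big[|\bar x|+\delta(1-\overline{\sigma x})\,\big|\,\xi,\omega\big]\ge\Psi_\omega(\xi)-\frac{2T}N,\qquad\Psi_\omega=|\alpha+\omega\delta\eta|+\delta(1-\eta-\omega\delta\alpha).$$

Both $\Psi_+$ and $\Psi_-$ are nonnegative, and $\Psi_++\Psi_-\ge2\delta|\eta|+2\delta(1-\eta)\ge2\delta$.

The laws of $\xi$ under $\omega=\pm1$ have relative entropy $k\delta\ln\frac{1+\delta}{1-\delta}\le2.2k\delta^2\le0.011$. By Pinsker's inequality, their total variation distance is below $0.1$. Thus $\mathbb E\Psi_\omega(\xi)\ge0.9\delta$, and

$$\mathbb E\big[|\bar x|+\delta(1-\overline{\sigma x})\big]\ge0.8\delta. \tag{21}$$

In example (a), since $2\delta\le1$, (20) and (21) give $\mathbb E[3r_t+4\nu_t]\ge1.6\delta-1.25\delta$. Summing over $t$, with $\delta T=\sqrt{BTM}/20$, proves part (a).

In example (b), the regret hypothesis and (20) give $\sum_t\mathbb E(1-\overline{\sigma x})\le T/3+1.25\delta T\le0.4T$. Then (21) gives $\mathbb E\operatorname{Vio}\ge0.4\delta T$, proving part (b).

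*Theorem 5.* Use example (a). Give all nodes in each half of the cycle a common sign, with the two signs independent and fair. At most $2T$ nodes ever hear from the other half. Replacing their decisions by zero changes the right side of (20a) by at most $6T/N\le1/4$.

Given the algorithm's randomness, the mean decision of half $j$ is then $\alpha_j+\eta_j\sigma^j$, where $\sigma^j$ is its sign. With $\eta=(\eta_1+\eta_2)/2$, we have $\mathbb E\,\overline{\sigma x}=\eta$ and $\mathbb E|\bar\sigma|=1/2$. The two outcomes with equal signs give $\mathbb E|\bar x|\ge|\eta|/2$. Hence

$$\mathbb E[3r_t+4\nu_t]\ge|\eta|+1-\eta-\tfrac12-\tfrac14\ge\tfrac14.$$

Sum over $t$ and take the worst of the four sign patterns. ∎
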